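# LENGTH-BOUNDED CUTS WITHIN $n^\varepsilon$ IN POLYNOMIAL TIME, AND POLYHEDRA BEYOND THREE HOPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph on $n$ nodes with terminals $s$ and $t$, nonnegative edge costs, and an integer $L$, the length-bounded cut problem is to find a cheapest edge set meeting every $st$-path with at most $L$ edges. This is the separation problem for the cut inequalities of hop-constrained network design. For $L\le 3$ it reduces to a minimum cut. For arbitrary $L$, the best published approximation ratio known to us is $O(n^{2/3})$, even with unit costs, and this matches the gap of the flow relaxation. For every fixed $\varepsilon>0$, we give a deterministic polynomial time $O(n^\varepsilon)$-approximation algorithm that respects the bound $L$ exactly. The result extends to directed graphs, to node cuts, and to meeting all negative cycles of a digraph whose lengths are integers polynomially bounded in $n$. The algorithm rounds a Sherali–Adams relaxation of level $O(1/\varepsilon)$. We also show that the simple polyhedral structure known for $L\le3$ is lost completely at $L=4$. Every list of distinct positive integers occurs, up to scaling, among the coefficients of a facet of a two edge-disjoint 4-hop paths polytope. Every nonempty rational polytope is affinely equivalent to the set of maximum 4-hop flows of a network.

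**Key words.** length-bounded cut, hop-constraints, survivable network, approximation algorithm, linear relaxation, facet

**AMS subject classifications.** 68W25, 90B10, 90C27, 90C57

## 1. Introduction.

Let $G=(N,E)$ be a graph on $n$ nodes with terminals $s$ and $t$, and let $L\ge2$ be an integer. An *$L$-$st$-path* is a path from $s$ to $t$ with at most $L$ edges. Given nonnegative edge costs, the *length-bounded cut problem* (LBCP) asks for a cheapest edge set that meets every $L$-$st$-path. The bound $L$ is part of the input. With unit costs, the optimum is the least number of link failures after which $s$ and $t$ can no longer communicate within $L$ hops.

Consider a partition $V_0,\dots,V_{L+1}$ of $N$ with $s\in V_0$ and $t\in V_{L+1}$. The set $T$ of edges joining two classes whose indices differ by at least 2 is an *$L$-path-cut* [8]. We allow empty classes, so that ordinary $st$-cuts are included. Every $L$-path-cut meets all $L$-$st$-paths. Conversely, if $F$ meets all of them, then classifying the nodes by their distance from $s$ in $G-F$, truncated at $L+1$, gives an $L$-path-cut contained in $F$. Hence the LBCP is the separation problem for the inequalities

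$$x(T)\ge k\qquad\text{for all $L$-path-cuts } T. \tag{1.1}$$

Let $Q_k(G,L)$ be the set of $x\in[0,1]^E$ that satisfy (1.1). Its 0-1 points are the networks that retain an $L$-$st$-path after any $k-1$ edge failures. The design of such networks is studied in [14].

Huygens, Mahjoub, and Pesneau [16] developed the theory of these inequalities for $L=2,3$. Let $P(G,L)$ be the convex hull of the incidence vectors of the edge sets containing two edge-disjoint $L$-$st$-paths. They proved that $P(G,L)=Q_2(G,L)$ in these two cases, and their result was extended to every $k$ in [10], [4]. Their cutting plane algorithm rests on a Menger-type lemma, by which (1.1) is separated with one maximum flow computation. They proposed the case of arbitrary $k$ and $L$ for further study.

In this paper we examine both parts of that theory, separation and facets, beyond three hops. Our main result is that for every fixed $\varepsilon>0$ the LBCP can be approximated within $O(n^\varepsilon)$ in deterministic polynomial time, for all $L$ and without relaxing $L$. The guarantee is relative to an explicit linear program of size $n^{O(1/\varepsilon)}$. This program thus gives an approximate min-max relation in place of the Menger-type lemma, and it separates (1.1) within the same factor. Our second result concerns $L=4$. There the facets of $P(G,4)$ have arbitrary coefficients, and the maximum flow problem that solves the case $L\le 3$ becomes as general as linear programming.

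Length-bounded cuts go back to Adámek and Koubek [1] and to Lovász, Neumann-Lara, and Plummer [20]. The LBCP is polynomial for $L\le3$ [21] and NP-hard for $L\ge4$ [3]. Baier et al. [3] give an $O(L)$-approximation and, for simple graphs with unit costs, ratios $O(n^{2/3})$ for edge cuts and $O(\sqrt n)$ for node cuts. They show that the gap between length-bounded cuts and flows has the same orders, so no analysis based on those flows can do better. Chlamtáč and Kolman [7] improve the constant in the $O(L)$ bound. Lee [18] rules out every constant ratio under the unique games conjecture. Our result shows that, unless P = NP, this hardness cannot be raised to a fixed power of $n$. The more general problem of meeting all negative cycles is studied from the parameterized point of view in [5].

On the polyhedral side, Huygens and Mahjoub [15] give an integer formulation for two paths and $L=4$. Dahl, Foldnes, and Gouveia [9] study walks with four arcs, and Bley and Neto [6] prove that packing 4-hop paths is hard. The search for a combinatorial algorithm for length-bounded flows is discussed in [2]. Universality theorems of the kind we prove are known for two-commodity flows [17], [13] and for three-way transportation polytopes [12].

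Our algorithm uses three known tools. These are the local distributions of Sherali and Adams [23], the random shifts of Linial and Saks [19] and of Miller, Peng, and Xu [22], and the fact that order statistics preserve difference constraints. Majority operations of this kind have been used to round relaxations of constraint problems over fixed domains [11]. What is new is a recursion that combines these tools. It replaces a fractional solution by local ones that may be more expensive but are needed on proportionally fewer nodes.

The relaxation is introduced in section 2. Section 3 states the main theorem and derives its consequences. Section 4 contains the two decomposition lemmas on which the recursion rests, and section 5 completes the proof. Section 6 treats facets and flows for $L=4$, and section 7 gives some concluding remarks.

We end this section with some notation. Graphs and digraphs are finite and loopless. For a digraph $H=(N,A)$ and $U\subseteq N$, we write $A(U)$ for the set of arcs with both ends in $U$. A *walk in $U$* is a directed walk all of whose nodes lie in $U$, and it may have no arcs. For a function $w$ and a set $S$, we put $w(S)=\sum_{e\in S}w(e)$. The length of a walk counts arcs with multiplicity. All numerical data are rational, and logarithms are to base 2.

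## 2. Formulation.

We work with a more general problem. Let $H=(N,A)$ be a digraph with integer lengths $\ell(a)$ of either sign and costs $c(a)\in[0,\infty]$. We seek a cheapest $D\subseteq A$ that meets every directed cycle of negative length. A set $D$ has this property if and only if some $\pi:N\to\mathbb Z$ satisfies

$$\pi(v)-\pi(u)\le \ell(a)\qquad\text{for all } a=(u,v)\in A\setminus D. \tag{2.1}$$

The relaxation replaces $\pi$ by a random labeling of which only a few coordinates can be observed at a time.

Let $U\subseteq N$ and $p\ge2$. A *$p$-local system* $f$ on $U$ is a family of finitely supported probability distributions $\mu_S$ on $\mathbb Z^S$, one for each $S\subseteq U$ with $|S|\le p$, such that $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subseteq S$. We denote the coordinate at $v$ by $f(v)$ and its expectation by $\bar f(v)$. Any expression involving at most $p$ coordinates has a well-defined distribution. For $a=(u,v)\in A(U)$, put

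$$x_f(a)=\Pr[f(v)-f(u)>\ell(a)].$$

For integers $q$ and $M$, consider the program

$$\min\ \sum_{a:\ c(a)<\infty}c(a)\,x_f(a), \tag{2.2}$$

taken over the $(q+2)$-local systems $f$ on $N$ with values in $\{0,\dots,M\}$ such that $x_f(a)=0$ whenever $c(a)=\infty$. This is a linear program in the probabilities $\mu_S$. If $M\ge|N|,|A|$, it has $M^{O(q)}$ variables and constraints. Every labeling $\pi$ with values in $\{0,\dots,M\}$ defines a deterministic system, whose objective value is the cost of the arcs violating (2.1).

A system $f$ has *width at most $W$* if each $f(v)$ takes its values in an interval of length $W$, which may depend on $v$. The *excess* of a walk $P$ from $u$ to $v$ is

$$\operatorname{ex}_f(P)=\bar f(v)-\bar f(u)-\ell(P).$$

Excess is additive under concatenation. An arc set $D$ is *$\theta$-good for $f$ on $U'$* if every walk in $U'$ that avoids $D$ has excess at most $\theta$. Supersets of a good set are good. A set that is $\theta$-good on $N$ for some finite $\theta$ meets every negative cycle, since repeating such a cycle produces arbitrarily large excess.

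LEMMA 2.1. *If $f$ has width at most $W$ and $x_f(a)<1$, then $\operatorname{ex}_f(a)\le 2Wx_f(a)$.*

*Proof.* Let $a=(u,v)$. The variable $f(v)-f(u)-\ell(a)$ lies in an interval of length $2W$ and takes some nonpositive value. So it never exceeds $2W$, and it is positive with probability $x_f(a)$. □

LEMMA 2.2. *Let $f$ be a $p$-local system on $U$ of width at most $W$.*

(i) *If $p\ge3$ and $z\in U$, then $g(v)=f(v)-f(z)$ defines a $(p-1)$-local system of width at most $2W$, with $x_g=x_f$.*

(ii) *Fix $1\le j\le m$, and let $g(v)$ be the $j$th largest of the values at $v$ of $m$ independent copies of $f$. Then $g$ is a $p$-local system, $g(v)$ takes only values taken by $f(v)$, and $x_g\le m\,x_f$.*

*Proof.* For (i), obtain the distribution on $S$ from $\mu_{S\cup\{z\}}$. For (ii), obtain it from $m$ independent samples of $\mu_S$. Both constructions commute with taking marginals. If all $m$ copies satisfy $f(v)\le f(u)+\ell(a)$, then so do their $j$th largest values. The union bound gives the last assertion. □

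We shall also restrict systems to subsets, take convex combinations of systems, and apply a fixed map $\mathbb Z\to\mathbb Z$ at each node. These operations preserve $p$-locality.

## 3. Approximation for arbitrary $L$.

Our main theorem is the following.

THEOREM 3.1. *For every fixed $q\ge4$ there are a constant $M_0$ and a deterministic algorithm with the following property. Given $H$, $\ell$, $c$, an integer $M\ge\max\{M_0,|N|,|A|\}$, and a feasible solution $f$ of* (2.2) *of value $Z$, the algorithm returns a set $D$ that meets every negative cycle and satisfies*

$$c(D)\le M^{13/q}Z .$$

*Its running time is $M^{O(q)}$ times a polynomial in the length of the input.*

The proof is given in section 5. In the corollaries we assume that a solution of finite cost exists.

COROLLARY 3.2. *For every fixed $\varepsilon>0$, a cheapest arc set meeting all negative cycles can be approximated within $O(n^\varepsilon)$ in polynomial time, provided that the lengths are integers bounded in absolute value by a fixed polynomial in $n=|N|$.*

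*Proof.* Merge parallel arcs of equal length, adding their costs. Then $M=\max\{M_0,\,|A|,\,n(1+\max|\ell|)\}$ is polynomial in $n$. Let $D^*$ be optimal, and let $\pi(v)$ be the least length of a walk in $H-D^*$ that ends at $v$. Then $\pi$ satisfies (2.1) for $D^*$, and $\pi+M$ has values in $\{0,\dots,M\}$. So (2.2) has value at most $c(D^*)$. Solve (2.2) and apply Theorem 3.1 with $q$ a sufficiently large multiple of $1/\varepsilon$. □

COROLLARY 3.3. *For every fixed $\varepsilon>0$, the LBCP has a deterministic polynomial time $O(n^\varepsilon)$-approximation algorithm. The same holds in digraphs, for node cuts, and with nonnegative integer edge lengths bounded by a fixed polynomial in $n$.*

*Proof.* Replace each edge by two opposite arcs with its length and cost. Add an arc $(t,s)$ of length $-(L+1)$ and infinite cost. The negative cycles are then the $st$-paths of length at most $L$, closed by this arc. We may assume that $L$ is at most the largest possible length of a path, and we merge parallel edges of equal length. Thus $M\ge L+1$ can be chosen polynomial in $n$.

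If $F$ is an optimal cut, let $\pi(v)=\min\{L+1,\operatorname{dist}_{G-F}(s,v)\}$. This labeling violates at most one arc of each edge of $F$, and no other arc. So (2.2) has value at most $c(F)$. Apply Theorem 3.1, and delete each edge that has an arc in $D$.

In a digraph, keep the given arcs. For node cuts, give the arcs infinite cost and split each nonterminal node into an arc of length 0 carrying its cost. □

COROLLARY 3.4. *For every fixed $\varepsilon>0$ there is a factor $\alpha=O(n^\varepsilon)$ such that the following hold for all $k$ and $L$.*

(i) *Given $x\ge0$, one can in polynomial time either find an inequality* (1.1) *violated by $x$ or certify that $x(T)\ge k/\alpha$ for all $L$-path-cuts $T$.*

(ii) *Some polytope with an extended formulation of polynomial size contains $Q_k(G,L)$ and satisfies $x(T)\ge k/\alpha$ for all $L$-path-cuts $T$.*

*Proof.* Let $Z(x)$ be the value of (2.2) in the preceding proof, with $x$ as cost vector. We have $Z(x)\le\min_T x(T)$, and we can find an $L$-path-cut $T$ with $x(T)\le\alpha Z(x)$. Comparing $Z(x)$ with $k/\alpha$ gives (i). For (ii), take $\{x\in[0,1]^E: Z(x)\ge k/\alpha\}$. The dual of (2.2) expresses this condition by linear constraints in $x$ and the dual variables. □

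## 4. Structural properties.

Fix $q\ge4$. Let $K$ be the least power of 2 with $K\ge M^{3/q}$, and put

$$\lambda=\lceil\log M\rceil,\qquad r=2\log K,\qquad b=\lambda^2,\qquad \eta=2^{-b}.$$

By the choice of $M_0$, we may assume that $\lambda$ exceeds any required absolute constant and that $\lambda^{7q}\le M^{1/q}$. In particular, $\lambda^3\le K\le M$ and $r\le2\lambda$.

Throughout this section $W>0$ is given, and

$$R=\frac{4W}{K},\qquad \rho=\frac{W}{K(\lambda+1)},\qquad \delta=\frac\rho2,\qquad \kappa=\frac{\delta}{16r},\qquad \zeta=140R .$$

The ratios $R/\kappa$ and $\zeta/\kappa$ do not depend on $W$ and are $O(\lambda^2)$.

Our goal is a cheap set that is $(W/K)$-good for a system of width $W$. The first lemma reduces this task to systems whose labels are concentrated around their means. A walk may visit arbitrarily many of these systems, so the point is to keep the errors from accumulating.

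LEMMA 4.1. *Let $f$ be a $p$-local system on $U$ of width at most $W$, with $p\ge3$, and let $\omega:U\to\mathbb R_+$. One can compute sets $U_z\subseteq U$ and $(p-1)$-local systems $g_z$ on $U$, for $z\in U$, with the following properties.*

(i) *The system $g_z$ has width at most $2W$, we have $x_{g_z}\le2x_f$, and $\mathbb E|g_z(v)-\bar g_z(v)|\le R$ for all $v\in U_z$.*

(ii) *$\sum_z\omega(U_z)\le6\,\omega(U)$.*

(iii) *Suppose that $D$ contains every arc of $A(U)$ with $x_f(a)>K^{-4}$ and is $\delta$-good for $g_z$ on $U_z$ for every $z$. Then $D$ is $(W/K)$-good for $f$ on $U$.*

*Proof.* Let $g_z$ be the maximum of two independent copies of $f(\cdot)-f(z)$. Lemma 2.2 gives the first two assertions of (i).

Fix $v$, let $Y_1,Y_2$ be the two copies of $f(v)-f(z)$, and put $d(z,v)=\frac12\mathbb E|Y_1-Y_2|$. Since $g_z(v)=\frac12(Y_1+Y_2)+\frac12|Y_1-Y_2|$, we have

$$\bar g_z(v)=\bar f(v)-\bar f(z)+d(z,v). \tag{4.1}$$

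By Jensen's inequality, $\mathbb E|Y_1-\mathbb EY_1|\le2d(z,v)$. Hence each of the two terms of $g_z(v)$ has mean absolute deviation at most $2d(z,v)$, and

$$\mathbb E|g_z(v)-\bar g_z(v)|\le4d(z,v). \tag{4.2}$$

Choose independent $X_z\in\{0,\dots,\lambda\}$ with $\Pr[X_z\ge i]=2^{-i}$ for $0\le i\le\lambda$. Define

$$\Psi(v)=\min_{z\in U}\big(d(z,v)-\rho X_z\big),\qquad U_z=\{v\in U: d(z,v)-\rho X_z\le\Psi(v)+\rho\}.$$

As $d\ge0$ and $d(v,v)=0$, we have $-\lambda\rho\le\Psi\le0$. So $d(z,v)\le(\lambda+1)\rho=W/K$ for $v\in U_z$, and (4.2) completes (i).

For (ii), fix $v$, $z$, and all shifts other than $X_z$. If $v\in U_z$ is possible, this event has the form $X_z\ge i$ and has probability $2^{-i}$. If $i\le\lambda-2$, then $X_z\ge i+2$ makes $z$ the unique minimizer in $\Psi(v)$. Otherwise $2^{-i}\le2/M$. Therefore

$$\Pr[v\in U_z]\le4\Pr[z\text{ is the unique minimizer in }\Psi(v)]+2/M .$$

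Summing over $z$ shows that (ii) holds in expectation. Given $X_z$, the event $v\in U_z$ is a conjunction of independent conditions on the other shifts. Its probability is therefore easy to compute, also when some shifts have been fixed. The method of conditional expectations now yields shifts that satisfy (ii).

For (iii), let $P$ be a walk in $U$ that avoids $D$ and starts at $u$. Let $z$ attain the minimum in $\Psi(u)$, so that $u\in U_z$. Let $P'$ be the part of $P$ up to its first node outside $U_z$, or all of $P$ if there is no such node. Let $v$ be the last node of $P'$. By (4.1),

$$\operatorname{ex}_f(P')=\operatorname{ex}_{g_z}(P')-\big(d(z,v)-d(z,u)\big).$$

Suppose that $v\notin U_z$. By Lemma 2.1, the last arc of $P'$ has $g_z$-excess at most $8W/K^4\le\delta$. The rest of $P'$ is a walk in $U_z$, so $\operatorname{ex}_{g_z}(P')\le2\delta=\rho$. On the other hand, $d(z,v)-d(z,u)>\Psi(v)-\Psi(u)+\rho$. Thus

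$$\operatorname{ex}_f(P')\le\Psi(u)-\Psi(v).$$

If $v\in U_z$, then $P'=P$, and $d(z,v)-d(z,u)\ge\Psi(v)-\Psi(u)$ gives the same bound with $\delta$ added.

Repeat the argument on the remainder of $P$. The bounds telescope, and only the last piece contributes the term $\delta$. Hence $\operatorname{ex}_f(P)\le\lambda\rho+\delta\le W/K$. □

Next we write a mean as an average of order statistics, none of which is the maximum or minimum of its sample. The identity is elementary and is related to the classical recurrences for order statistics.

LEMMA 4.2. *Let $Y$ be a finitely supported random variable. For $m\ge2b+1$, let $Y_m^+$ and $Y_m^-$ be the $(b+1)$th largest and the $(b+1)$th smallest of $m$ independent copies of $Y$. Then*

$$\mathbb EY=\sum_{m\ge2b+1}\frac{b}{m(m-1)}\big(\mathbb EY_m^++\mathbb EY_m^-\big).$$

*Proof.* Write $Y=\varphi(\xi)$ with $\varphi$ nondecreasing and $\xi$ uniform on $(0,1)$. The $(b+1)$th smallest of $m$ uniform variables has density $m\binom{m-1}{b}\xi^b(1-\xi)^{m-1-b}$. Multiplying by $b/(m(m-1))$ gives

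$$\binom{m-2}{b-1}\xi^b(1-\xi)^{m-1-b}.$$

This is the probability that the $b$th success occurs at trial $m-1$, in independent trials with success probability $\xi$. Its sum over $m\ge2b+1$ is the probability that the first $2b-1$ trials contain fewer than $b$ successes. By symmetry, the terms $Y_m^+$ give the probability that these trials contain fewer than $b$ failures. The two events are complementary, so the weighted densities add up to 1. □

The last lemma is the key step. The system with index $i$ below may cost about $2^i$ times as much as the original one. However, it has to be enforced only on one class out of about $2^i$, up to logarithmic factors.

LEMMA 4.3. *Let $g$ be a $p$-local system on $U$ of width at most $2W$, with $\mathbb E|g(v)-\bar g(v)|\le R$ for all $v\in U$. Put*

$$W_i=\min\{2W,\,2^{i+5}R\},\qquad \nu_i=\lceil2^i\kappa/\zeta\rceil .$$

*For each $i=1,\dots,r$ and each sign $\pm$, one can compute a $p$-local system $g_i^\pm$ on $U$ and a partition of $U$ into $\nu_i$ possibly empty classes, with the following properties.*

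(i) *The system $g_i^\pm$ has width at most $W_i$, and $x_{g_i^\pm}\le2^{i+1}b\,x_g+2\eta$.*

(ii) *Choose any class $U_i^\pm$ from each partition. Suppose that $D$ contains every arc of $A(U)$ with $x_g(a)>2K^{-4}$, and that $D$ is $(W_i/K)$-good for $g_i^\pm$ on $U_i^\pm$ for all $i$ and both signs. Then $D$ is $\delta$-good for $g$ on $U$.*

*Proof.* For every $i\ge1$, the weights $b/(m(m-1))$ with $2^ib<m\le2^{i+1}b$ add up to $2^{-i-1}$. Choose $m$ in this range with probability proportional to its weight, the same $m$ for all nodes. Let $\tilde g_i^+$ (resp., $\tilde g_i^-$) be the $(b+1)$th largest (resp., smallest) of $m$ independent copies of $g$. The weights $2^{-i-1}$ add up to 1 over all $i$ and both signs. So Lemma 4.2 gives, for every walk $P$ in $U$,

$$\operatorname{ex}_g(P)=\sum_{i\ge1,\ \pm}2^{-i-1}\operatorname{ex}_{\tilde g_i^\pm}(P). \tag{4.3}$$

Let $J_i(v)$ be the set of integers within distance $2^{i+4}R$ of $\bar g(v)$. It contains some value of $g(v)$. Let $g_i^\pm(v)$ be the point of $J_i(v)$ nearest to $\tilde g_i^\pm(v)$. This projection does not increase distances, so $g_i^\pm$ has width at most $W_i$. It also moves each value by at most $2W$.

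By Markov's inequality, a copy of $g(v)$ lies outside $J_i(v)$ with probability at most $2^{-i-4}$. If $\tilde g_i^\pm(v)\notin J_i(v)$, then more than $b$ of the $m$ copies lie outside $J_i(v)$. Therefore

$$\Pr[g_i^\pm(v)\ne\tilde g_i^\pm(v)]\le\binom{2^{i+1}b}{b}2^{-(i+4)b}\le(e/8)^b\le\eta .$$

Together with Lemma 2.2(ii), this proves (i).

The means of $g_i^\pm(v)$ and $\tilde g_i^\pm(v)$ differ by at most $2W\eta$, and the means of $\tilde g_i^\pm(v)$ and $g(v)$ differ by at most $2W$. Use the first bound in (4.3) for $i\le r$ and the second for $i>r$. Since $2^r=K^2$ and $4W(\eta+K^{-2})\le2R/K$, we obtain

$$(1-K^{-2})\operatorname{ex}_g(P)\le\sum_{i\le r,\ \pm}2^{-i-1}\operatorname{ex}_{g_i^\pm}(P)+\frac{2R}{K}. \tag{4.4}$$

Put $h_i^\pm(v)=\bar g_i^\pm(v)-\bar g(v)$. Partition $U$ according to the residue of $\lfloor h_i^\pm(v)/\zeta\rfloor$ modulo $\nu_i$. Now let $D$ be as in (ii). All walks considered below lie in $U$ and avoid $D$.

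*Claim* 1. Every walk has $g$-excess at most $65R$. Every arc has $g_i^\pm$-excess at most $R$, for all $i\le r$.

*Proof.* We have $\nu_1=1$, so $U_1^+=U$. As $|h_1^+|\le32R$, every walk has $g$-excess at most $W_1/K+64R\le65R$. By (i), an arc outside $D$ has $x_{g_i^\pm}(a)\le6b/K^2<1$. By Lemma 2.1, its $g_i^\pm$-excess is at most $4W\cdot6b/K^2=6bR/K\le R$. □

*Claim* 2. If $\operatorname{ex}_g(P)>0$, then $\operatorname{ex}_{g_i^\pm}(P)\le2^{i+2}\kappa$ for all $i\le r$ and both signs.

*Proof.* We omit the sign. If $\nu_i=1$, then $U_i=U$, and the excess is at most $2^{i+5}R/K\le2^{i+2}\kappa$. So suppose that $\nu_i\ge2$, that is, $2^i\kappa>\zeta$.

Let $P$ go from $u$ to $v$. Removing a subwalk $P'$ from $P$ leaves two walks, so Claim 1 gives

$$\operatorname{ex}_g(P')\ge-130R\qquad\text{for every subwalk $P'$ of }P. \tag{4.5}$$

Assume that $h_i(v)-h_i(u)\ge(\nu_i+1)\zeta$. Then some integer $y$ in the residue class defining $U_i$ lies strictly between $\lfloor h_i(u)/\zeta\rfloor$ and $\lfloor h_i(v)/\zeta\rfloor$. Let $v'$ be the first node of $P$ with $\lfloor h_i/\zeta\rfloor>y$. Let $u'$ be the last node before it with $\lfloor h_i/\zeta\rfloor<y$, and let $P'$ be the subwalk from $u'$ to $v'$. By (4.5),

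$$\operatorname{ex}_{g_i}(P')=\operatorname{ex}_g(P')+h_i(v')-h_i(u')>-130R+\zeta=10R .$$

But $P'$ is either a single arc, or a walk in $U_i$ with one arc added at each end. By Claim 1, its $g_i$-excess is at most $2R+W_i/K<3R$, a contradiction.

Consequently $h_i(v)-h_i(u)<(\nu_i+1)\zeta\le3\cdot2^i\kappa$. By Claim 1, $\operatorname{ex}_{g_i}(P)\le65R+3\cdot2^i\kappa\le2^{i+2}\kappa$. □

If $\operatorname{ex}_g(P)>0$, then Claim 2 bounds the right-hand side of (4.4) by

$$4r\kappa+2R/K=\delta/4+2R/K\le\delta/2 .$$

Hence $\operatorname{ex}_g(P)\le\delta$, which proves (ii). □

## 5. Proof of Theorem 3.1.

We keep the parameters $K,\lambda,r,b,\eta$ of section 4 and put $\Lambda=\lambda^6$.

LEMMA 5.1. *Let $0\le j\le q$, let $f$ be a $(j+2)$-local system on $U$ of width at most $W>0$, and suppose that all costs are finite. One can compute a set $D\subseteq A(U)$ that is $(W/K)$-good for $f$ on $U$ and satisfies*

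$$c(D)\le\Lambda^j\sum_{a\in A(U)}c(a)\Big(K^4\big(x_f(a)+\eta\big)+\frac{W}{K^j}\Big). \tag{5.1}$$

*Proof.* We use induction on $j$.

*Case* 1. $j=0$. If $W\ge1$, take $D=A(U)$. If $W<1$, then $f$ is deterministic, because its values are integers. Take $D=\{a:x_f(a)=1\}$. In both cases every remaining walk has nonpositive excess, and (5.1) holds.

*Case* 2. $j\ge1$. Let $y(a)$ be the term of the sum in (5.1) that corresponds to $a$. Let $\omega(v)$ be the sum of $y(a)$ over the arcs of $A(U)$ with tail $v$. The set

$$D_0=\{a\in A(U):x_f(a)>K^{-4}\}$$

has cost at most $\omega(U)$.

Apply Lemma 4.1 to $f$ and $\omega$. For each $z$, apply Lemma 4.3 to the restriction of $g_z$ to $U_z$. For each $i\le r$ and each sign, let $g'$ be the resulting $(j+1)$-local system, and let $U'$ be a class of least $\omega$-weight in the corresponding partition. Then

$$\omega(U')\le\frac{\omega(U_z)}{\nu_i}\le2^{-i}\,\frac{\zeta}{\kappa}\,\omega(U_z).$$

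Apply the induction hypothesis to $g'$ on $U'$ with width bound $W_i$, and call the resulting set $D'$. Let $D$ be the union of $D_0$ and all the sets $D'$.

Every arc with $x_{g_z}(a)>2K^{-4}$ belongs to $D_0$. By Lemma 4.3(ii), $D$ is $\delta$-good for $g_z$ on $U_z$ for every $z$. By Lemma 4.1(iii), $D$ is then $(W/K)$-good for $f$ on $U$.

It remains to bound the cost. From Lemmas 4.1(i) and 4.3(i),

$$x_{g'}(a)+\eta\le2^{i+2}b\,\big(x_f(a)+\eta\big),\qquad \frac{W_i}{K^{j-1}}\le2^{i+7}\frac{W}{K^j}\le2^{i+2}b\,\frac{W}{K^j}.$$

The induction hypothesis therefore gives

$$c(D')\le\Lambda^{j-1}\,2^{i+2}b\,\omega(U')\le\Lambda^{j-1}\,4b\,\frac{\zeta}{\kappa}\,\omega(U_z).$$

The factors $2^i$ have canceled. Summing over the $2r$ choices of index and sign, and then over $z$ with Lemma 4.1(ii), we obtain

$$c(D)\le\Big(1+48\,r\,b\,\frac{\zeta}{\kappa}\,\Lambda^{j-1}\Big)\omega(U)\le\Lambda^j\omega(U),$$

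since $rb\zeta/\kappa=O(\lambda^5)$. This is (5.1). □

Now let $f$ be a feasible solution of (2.2) of value $Z$. If $Z=0$, take $D=\{a:x_f(a)>0\}$. This set has cost 0, and all other arcs have nonpositive excess, so it meets every negative cycle.

Suppose that $Z>0$. Put $\beta=\Lambda^qK^4$ and $c'(a)=\min\{c(a),2\beta Z\}$. Apply Lemma 5.1 with $U=N$, $j=q$, $W=M$, and costs $c'$. The resulting set $D$ is $(M/K)$-good on $N$, so it meets every negative cycle. Since $K^q\ge M^3$, $K\le M$, and $\eta\le M^{-6}$,

$$c'(D)\le\beta Z+|A|\cdot2\beta Z\cdot\Lambda^q\big(K^4\eta+M/K^q\big)\le\beta Z\Big(1+\frac{4\Lambda^q}{M}\Big)\le\tfrac32\beta Z .$$

Thus $D$ contains no arc whose cost was truncated. As $K\le 2M^{3/q}$,

$$c(D)=c'(D)\le24\,\lambda^{6q}M^{12/q}Z\le M^{13/q}Z .$$

Finally, we bound the running time. The recursion has depth $q$, and each call makes at most $2rM$ further calls. All labels have absolute value at most $2^qM$, so every system is a table with $M^{O(q)}$ entries.

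The order statistics use $m\le2K^2b\le M^3$ copies. To evaluate their joint distribution function on a set $S$ at given thresholds, process the copies one at a time. For each node of $S$, record how many copies have exceeded its threshold. This dynamic program has $(m+1)^{|S|}=M^{O(q)}$ states.

At each level, the length of a common denominator of the probabilities grows by a factor polynomial in $M$. Exact arithmetic therefore stays within the stated bound. This completes the proof of Theorem 3.1. □

## 6. Facets and flows for $L=4$.

For $L\le3$, the polytope $P(G,L)$ is described by inequalities with 0-1 coefficients [16], and length-bounded flows reduce to ordinary flows. We now show how far both statements are from holding at $L=4$. One gadget serves both purposes.

Start with $s$, $t$, a set of *source hubs* adjacent to $s$, and a disjoint set of *sink hubs* adjacent to $t$. Let $\sigma,\sigma'$ be source hubs and $\tau,\tau'$ sink hubs. A *gadget on* $(\sigma,\sigma',\tau,\tau')$ consists of

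- four new nodes $u,v,u',v'$;
- three *main edges* $su$, $uv$, $vt$;
- six *connectors* $\sigma u$, $v\tau$, $uu'$, $u'\tau'$, $\sigma'v'$, $v'v$.

Different gadgets may share hubs.

LEMMA 6.1. *In a graph built from hubs and gadgets, the 4-$st$-paths are exactly the following five paths of each gadget:*

$$P_0=(s,u,v,t),\qquad P_1=(s,u,v,\tau,t),\qquad P_2=(s,\sigma,u,v,t),$$
$$P_3=(s,u,u',\tau',t),\qquad P_4=(s,\sigma',v',v,t).$$

*Proof.* The neighbors of $s$ are the source hubs and the nodes $u$. The neighbors of $t$ are the sink hubs and the nodes $v$. These two sets are disjoint, and the only edges between them are the edges $uv$, which give $P_0$. The middle node of a path with four edges has a neighbor in each set. No hub has this property. Taking $v$, $u$, $u'$, or $v'$ as the middle node gives $P_1$, $P_2$, $P_3$, or $P_4$, respectively. □

THEOREM 6.2. *Let $z_1,\dots,z_p$ be distinct positive integers. There is a complete graph $G$ on $O(\sum_i\log(2z_i))$ nodes such that some facet defining inequality of $P(G,4)$ has, on $p$ of the edges, positive coefficients proportional to $z_1,\dots,z_p$. In particular, on $n$ nodes the ratio of two coefficients of a facet can be $2^{\Omega(n)}$.*

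*Proof.* Using binary expansions, choose a set $I$ of $O(\sum_i\log(2z_i))$ nonnegative integers containing $0,1,z_1,\dots,z_p$, such that every $z\in I\setminus\{0,1\}$ can be written as $z=z'+z''$ with $z',z''\in I\setminus\{0\}$. Let $m=\max I$.

Take a source hub $\sigma_z$ and a sink hub $\tau_z$ for each $z\in I$. Add

- a gadget on $(\sigma_0,\sigma_z,\tau_0,\tau_z)$ for each $z\ne0$;
- a gadget on $(\sigma_0,\sigma_{z''},\tau_{z'},\tau_z)$ for each $z\ne0,1$;
- a node $o$, joined to $\sigma_m$ and $\tau_m$ by two further connectors;
- the edge $st$.

Call this graph $G_1$. The argument of Lemma 6.1 shows that its only additional 4-$st$-paths are $st$ and $P^*=(s,\sigma_m,o,\tau_m,t)$.

Define weights $w$ as follows. Connectors have weight 0, $w(st)=1$, and $w(s\sigma_z)=w(\tau_zt)=z/(2m)$. In each gadget, set

$$w(su)=1-w(\tau't),\qquad w(vt)=1-w(s\sigma'),$$
$$w(uv)=w(\tau't)-w(\tau t)=w(s\sigma')-w(s\sigma). \tag{6.1}$$

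The two expressions for $w(uv)$ agree and are positive. The paths $st$, $P^*$, and $P_1,\dots,P_4$ of every gadget have weight 1. Each $P_0$ has weight at least 1. Hence $wx\ge2$ is valid for $P(G_1,4)$.

The paths $st$, $P^*$, and $P_2$ of any one gadget are pairwise edge-disjoint. So no edge is needed by all solutions, and $P(G_1,4)$ is full dimensional.

Suppose that $w'x=\beta$ holds for every solution with $wx=2$. An edge $e$ of weight 0 is avoided by two of the three paths just listed. Their union is a tight solution both with and without $e$, so $w'(e)=0$. The union of $st$ with any other path of weight 1 is tight, and so is $P^*\cup P_2$. It follows that all paths of $w$-weight 1 have $w'$-weight $\gamma=\beta/2$.

Applied to $P_1,\dots,P_4$, this shows that $w'$ satisfies (6.1) and the two equations preceding it, with $\gamma$ in place of 1. We also have $w'(s\sigma_0)=w'(\tau_0t)=0$. The gadgets of the first kind now give $w'(s\sigma_z)=w'(\tau_zt)$. Those of the second kind give

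$$w'(\tau_zt)=w'(\tau_{z'}t)+w'(\tau_{z''}t).$$

By induction, $w'(\tau_zt)=z\,w'(\tau_1t)$, and $P^*$ yields $2m\,w'(\tau_1t)=\gamma$. Therefore $w'=\gamma w$, and $wx\ge2$ defines a facet of $P(G_1,4)$.

Add the missing edges one at a time. When $e$ is added, the old polytope is the facet $x(e)=0$ of the new one. If $wx\ge2$ is the current inequality, give $e$ the coefficient $2-\min wx$, where the minimum is over the solutions containing $e$ and is computed on the old edges. The new inequality is valid. It is tight at all the old tight points and at one point with $x(e)=1$, so it defines a facet. At the end, the edges $\tau_{z_i}t$ still have coefficients $z_i/(2m)$.

For the last assertion, take $z_1=1$ and $z_2$ a power of 2. □

Given edge capacities, a *4-flow* assigns nonnegative values to the 4-$st$-paths so that the total on each edge is at most its capacity. Its *value* is the sum of the path values.

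We use the following theorem of De Loera and Onn [12]. For every rational polytope $\Pi=\{y\ge0:By=d\}$, one can compute in polynomial time integer line sums for three-way arrays of some size $m_1\times m_2\times3$, with the following property. A projection onto some of the coordinates maps the nonnegative arrays with these line sums bijectively onto $\Pi$, and it maps the integer arrays onto the integer points of $\Pi$. Here a *line* is obtained by fixing two of the three indices.

THEOREM 6.3. *For every nonempty rational polytope $\Pi=\{y\ge0:By=d\}$, one can construct in polynomial time an undirected graph with integer capacities such that a coordinate projection maps its maximum 4-flows bijectively onto $\Pi$. Under this map, the integer maximum 4-flows correspond to the integer points of $\Pi$.*

*Proof.* By the theorem just quoted, it suffices to represent the nonnegative arrays with given line sums. Let $\lambda_\Gamma$ be the sum prescribed for a line $\Gamma$, and let $C$ be the largest of these sums. Create the following hubs.

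- For each line $\Gamma$ in the first direction, a sink hub whose edge to $t$ has capacity $\lambda_\Gamma$.
- For each line $\Gamma$ in the second direction, a source hub whose edge to $s$ has capacity $|\Gamma|C-\lambda_\Gamma$.
- For each line $\Gamma$ in the third direction, a sink hub whose edge to $t$ has capacity $|\Gamma|C-\lambda_\Gamma$.
- One source hub $\sigma'$, whose edge to $s$ has capacity equal to the sum of the $\lambda_\Gamma$ in the first direction.

For each cell of the array, add a gadget on $(\sigma,\sigma',\tau,\tau')$, where $\tau$, $\sigma$, $\tau'$ are the hubs of the three lines through the cell, in that order. Give all gadget edges capacity $C$.

Assign weight $1/2$ to the edges $su$, $vt$, $\tau't$, $s\sigma'$, weight $1/4$ to the edges $uv$, $\tau t$, $s\sigma$, and weight 0 to the connectors. The paths $P_1,\dots,P_4$ have weight 1, and $P_0$ has weight $5/4$. By Lemma 6.1, the value of a 4-flow is at most the weighted sum of the capacities. Equality holds if and only if no path $P_0$ is used and every edge of positive weight is saturated.

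Saturating the main edges of a gadget means that $P_1,P_2,P_3,P_4$ carry $y,\ C-y,\ C-y,\ y$ for some $y\in[0,C]$. Saturating the hub edges then means that these numbers $y$ have the prescribed line sums. The condition at $\sigma'$ follows from those in the first direction.

Conversely, every nonnegative array with these line sums has entries at most $C$, and so defines such a flow. Since an array exists, these flows are exactly the maximum ones. The correspondence is the projection onto the paths $P_1$, and it preserves integrality in both directions. □

## 7. Concluding remarks.

We have shown that the $L$-path-cut inequalities can be separated within a factor $O(n^\varepsilon)$ in polynomial time, for every fixed $\varepsilon>0$ and arbitrary $L$. The polynomial gap between length-bounded cuts and flows is therefore a limitation of the flow relaxation. A Sherali–Adams relaxation of constant level reduces it to an arbitrarily small power of $n$. We have also shown that three hops is the exact limit of the simple polyhedral theory, both for facets and for flows.

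The algorithm has two limitations. The exponent of its running time grows as $1/\varepsilon$, and we do not know whether a ratio $n^{o(1)}$, or a polylogarithmic one, can be reached in polynomial time when $L$ must be respected exactly. Also, the labels are represented explicitly, so Corollaries 3.2 and 3.3 do not cover arbitrary lengths given in binary. It would be interesting to know whether the gap of (2.2) is really $M^{\Omega(1/q)}$, and whether its dual solutions give useful cutting planes for designing networks with many terminal pairs.
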